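# Rewired benchmark graphs with large, unequal degrees are solvable at every mixing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmarks for community detection are often rewired so that each node divides its links among the communities in nearly fixed proportions. This removes ill-defined nodes, and it has been thought to make the communities harder to find. We prove that when the degrees are unequal it removes the detectability threshold. We consider boundedly many communities of linear size. The degrees lie within a constant factor of their mean $d$ and have a spread of order $d$ inside the communities, and $d$ lies between a large constant and a small power of the number of nodes. Suppose that the number of links from a node to each community misses its target by much less than $\sqrt d$ in root mean square. Then a semidefinite program, given the mixing parameter and the number of communities, classifies all but an arbitrarily small fraction of the nodes. This holds even when links are no denser inside communities than between them. For bounded, unbiased rounding errors, a shifting step lowers the error fraction to $e^{-cd}$. For small degrees we give an explicit condition under which the presence of the partition can be detected efficiently.

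## I. INTRODUCTION

Community detection methods are usually judged on random graphs with a planted partition. In the stochastic block model (SBM) the links are independent. Darst, Reichman, Ronhovde and Nussinov [1] observed that chance then leaves some nodes *ill defined*, more strongly tied to another community than to their own. They proposed a *hard phase* in which a well-defined partition exists and can be checked quickly, but cannot be found efficiently. They noted that benchmarks such as that of Lancichinetti, Fortunato and Radicchi (LFR) [2] can avoid ill-defined nodes by a rewiring that keeps each node's share of external links nearly fixed. They also asked what happens for broad degree distributions. We take up these three points together.

Consider two equal communities with mean degree $d$, in which a fraction $(1+\theta)/2$ of the links is internal. In the sparse SBM, one can beat a random guess exactly when $\theta^2d>1$ [3,4]. Bounded degree heterogeneity lowers this threshold but leaves it positive [5]. After rewiring, by contrast, every node is well defined once $\theta$ exceeds a multiple of $1/d$. The window $1/d\ll\theta\ll1/\sqrt d$ is therefore the natural candidate for a hard phase.

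Earlier work supports this expectation. Radicchi [6] found that the threshold of standard methods *rises* when nodes are made well defined. For rewired $d$-regular graphs, Brito et al. [7] gave efficient recovery when $\theta d>2\sqrt{d-1}$. Below that value the partition is an exact eigenvector hidden in the bulk of the spectrum [8], a structure that rounding or noise destroys. With a little noise the regular problem is conjectured to be hard there, and lower bounds for restricted classes of algorithms are known [9,10].

In the present work we show that *unequal degrees close this window entirely*, provided that $d$ is large. The mechanism is as follows. Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. The planted $\pm1$ labels almost solve $Ay=\theta Dy$, as do a great many other vectors. We prove that every competing vector that is not localized has typical amplitude proportional to $d_v^{-1/2}$ at a node of degree $d_v$. The planted vector has constant amplitude. A semidefinite program can impose constant amplitude, and so it discards the competitors.

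Our statement about competing vectors is a relative of the theorem of Backhausz and Szegedy [11] on almost eigenvectors of random regular graphs. We share their idea of using a first moment bound, which we carry out by a volume comparison in the spirit of the Kac–Rice formula. The program resembles PhaseCut [12]. For strong contrast we follow Guédon and Vershynin [13].

## II. OUTLINE

Section III defines the benchmark and states the recovery theorems. Section IV gives the algorithm and treats strong contrast. Section V bounds the probability that a given vector is almost an eigenvector. Section VI deduces that almost eigenvectors are flat, and Section VII completes the proof of the first theorem. Section VIII corrects the remaining nodes. Section IX treats small degrees, and Section X concludes. Standard tools are stated in the Appendix.

## III. REWIRED BENCHMARK GRAPHS

The $N$ nodes are divided into communities $V_1,\dots,V_q$, and $a(v)$ denotes the community of $v$. Node $v$ has a prescribed number $k_{vb}$ of *stubs* (half-links) aimed at $V_b$. We require $h_{ab}=\sum_{v\in V_a}k_{vb}$ to be symmetric, with $h_{aa}$ even. Independently in each *block* $\{a,b\}$, the stubs of $V_a$ aimed at $V_b$ are matched uniformly at random with the stubs of $V_b$ aimed at $V_a$. Loops and multiple links are kept, and a loop adds 2 to the diagonal of $A$.

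Let $d_v=\sum_bk_{vb}$, let $d$ be the mean degree, and let $\alpha_b=\sum_{v\in V_b}d_v/(dN)$. For $v\in V_a$ write
$$k_{vb}=P_{ab}\,d_v+r_{vb},\qquad P_{ab}=\theta\,\delta_{ab}+(1-\theta)\alpha_b. \tag{1}$$
The *contrast* $\theta$ is any number for which all $P_{ab}\ge0$. When $q=2$ and $\alpha_1=\alpha_2$, Eq. (1) is the LFR rule with mixing parameter $\mu=(1-\theta)/2$ and rounding errors $r_{vb}$. At $\theta=0$ internal links are not favored at all.

We use the following conditions, in which $\bar d_a$ is the mean degree in $V_a$.

- **(C1)** $|V_a|\ge N/K$ for all $a$, and $d/K\le d_v\le Kd$ for all $v$.
- **(C2)** *Unequal degrees:* $\sum_v(d_v-\bar d_{a(v)})^2\ge d^2N/K$.
- **(C3)** *Rewiring:* $\sum_{v,b}r_{vb}^2\le\epsilon^2dN$.
- **(C4)** $1/\epsilon\le d\le N^{\epsilon}$.
- **(C5)** *Unbiased rounding:* $|r_{vb}|\le K$ and $|\sum_{v\in V_a}d_vr_{vb}|\le\epsilon dN$ for all $v,a,b$.

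Without rewiring, the sum in (C3) is of order $dN$. All communities may have the same degree sequence, so the degrees need not reveal anything about the labels.

**Theorem 1.** *For every $K$ and $\gamma>0$ there is $\epsilon_0>0$ with the following property. Suppose that (C1)–(C4) hold with $\epsilon\le\epsilon_0$. A polynomial-time algorithm, given the graph and $q,\theta,\epsilon$, misclassifies at most $\gamma N$ nodes (up to renaming the communities) with probability at least $1-N^{-1/2}$. This remains true if an adversary first replaces up to $\epsilon^3N$ links while preserving all degrees.*

**Theorem 2.** *For every $K$ there are $c,\epsilon_0>0$ with the following property. Suppose that (C1)–(C5) hold with $\epsilon\le\epsilon_0$ and that there is no adversary. A polynomial-time algorithm with the same input misclassifies at most $e^{-cd}N$ nodes, with probability tending to one as $N\to\infty$. In particular, recovery is exact if $d>c^{-1}\log N$.*

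None of the constants depends on $\theta$. Until Section IX, $o(1)$ denotes a quantity that tends to zero uniformly as $\epsilon\to0$. By (C4), this limit forces $d\to\infty$ and $d=N^{o(1)}$. Implied constants depend only on $K$ and on parameters declared fixed.

## IV. A SEMIDEFINITE PROGRAM

### A. The algorithm

Let $Z$ be the $N\times q$ indicator matrix of the planted partition, $R=(r_{vb})$, and $\mathbf d=(d_v)$. Equation (1) says that
$$MZ=R,\qquad M=A-\theta D-(1-\theta)\frac{\mathbf d\mathbf d^T}{dN}. \tag{2}$$
Let $M'$ be the same matrix for the observed graph. We solve
$$\text{minimize }\sum_{u,v}X_{uv}\quad\text{subject to}\quad X\succeq0,\ \ X_{uv}\ge0,\ \ X_{vv}=1,\ \ \operatorname{tr}(M'XM')\le2\epsilon^2dN. \tag{3}$$

Write $X=WW^T$, where the rows $w_v$ of $W$ are unit vectors. If the adversary alters $j_v$ link ends at $v$, then
$$\|(M'-M)W\|_F^2\le4\sum_vj_v^2\le8K\epsilon^3dN.$$
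For small $\epsilon$, the planted matrix $X^*=ZZ^T$ therefore satisfies the last constraint with room to spare, and every feasible $X$ obeys
$$\|MW\|_F^2\le3\epsilon^2dN. \tag{4}$$
Mixing $X^*$ with a little of $(I+\mathbf 1\mathbf 1^T)/2$ shows that the feasible set contains a ball of inverse polynomial radius among the matrices with unit diagonal. The ellipsoid method thus finds, in polynomial time, a feasible $X$ whose objective is within 1 of the optimum.

For each $q$-tuple of nodes $(u_1,\dots,u_q)$, give every $v$ a label $a$ that maximizes $X_{u_av}$. Among these partitions, output the one whose co-membership matrix is closest to $X$ in the entrywise $\ell^1$ norm.

### B. Reduction to the spread within communities

Let $\bar w_a$ be the degree-weighted mean of $w_v$ over $V_a$, and put
$$\operatorname{sp}(X)=\frac1{dN}\sum_vd_v\|w_v-\bar w_{a(v)}\|^2.$$
Suppose that $\operatorname{sp}(X)\le\kappa$ for a small constant $\kappa$. Since $1-X_{uv}=\|w_u-w_v\|^2/2$, the sum of $1-X_{uv}$ over pairs in the same community is at most $K\kappa N^2$. Comparing the objective with that of $X^*$ bounds the sum of $X_{uv}$ over the other pairs by $K\kappa N^2+1$. Hence $\|X-X^*\|_1=O(\kappa N^2)$.

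Each $V_a$ then contains a node whose row in $X$ is within $O(\kappa N)$ of its row in $X^*$. The tuple of these nodes misclassifies $O(\kappa N)$ nodes, so the co-membership matrix of the output is within $O(\kappa N^2)$ of $X^*$. By the same averaging, each $V_a$ differs from one output class in $O(\kappa N)$ nodes.

To prove Theorem 1 it remains to show the following. *For fixed $\kappa>0$ and small $\epsilon$, with probability at least $1-N^{-1/2}$, every $W$ with unit rows that satisfies Eq. (4) has $\operatorname{sp}(X)\le\kappa$.*

### C. Strong contrast

Put $E=\theta\sqrt d$, and let $\bar A_{uv}=d_ud_vP_{ab}/(\alpha_bdN)$ for $u\in V_a$, $v\in V_b$. For $y,y'\in[-1,1]^N$,
$$\mathbb E\,y^TAy'=\sum_{a,b:\,h_{ab}>0}\frac1{h_{ab}}\Big(\sum_{u\in V_a}k_{ub}y_u\Big)\Big(\sum_{v\in V_b}k_{va}y'_v\Big)+O(1). \tag{5}$$
Setting $r=0$ turns the sum into $y^T\bar Ay'$. The function $xx'/h$ has partial derivatives bounded by 1 on the cone $|x|,|x'|\le h$. The two expressions therefore differ by $O(1+\sum|r_{vb}|)=O(\sqrt dN)$.

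By (A2) and a union bound, with probability at least $1-e^{-N}$ we have $|y^T(A-\bar A)y'|=O(\sqrt dN)$ for all sign vectors $y,y'$. Grothendieck's inequality then gives $|\operatorname{tr}((A-\bar A)X)|=O(\sqrt dN)$. Direct expansion shows that
$$\operatorname{tr}(MX)=\operatorname{tr}((A-\bar A)X)-\theta\,dN\operatorname{sp}(X),$$
while $|\operatorname{tr}(MX)|\le\|W\|_F\|MW\|_F=O(\sqrt dN)$. Thus $|E|\operatorname{sp}(X)=O(1)$.

This settles the case $|E|>E_0$ for some $E_0=E_0(K,\kappa)$. In Sections V–VII we fix $E_0$ and assume $|E|\le E_0$.

## V. THE PROBABILITY THAT A GIVEN VECTOR IS ALMOST AN EIGENVECTOR

In this regime Eq. (1) and (C3) give
$$\sum_{v,b}(k_{vb}-\alpha_bd_v)^2=O(dN),\qquad h_{ab}=(1+o(1))\alpha_a\alpha_bdN. \tag{6}$$
Call $v$ *balanced* if $|k_{vb}-\alpha_bd_v|\le d^{3/4}$ for all $b$. All but $o(N)$ nodes are balanced.

Set $t_v=d_v/d$ and
$$\hat A=\sqrt d\,D^{-1/2}AD^{-1/2},\qquad B=\hat A-EI,\qquad \mathcal W=\Big\{z:\sum_{v\in V_a}\sqrt{t_v}\,z_v=0\text{ for all }a\Big\}.$$
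Note that $\|\hat A\|=\sqrt d$. We measure localization by the norm
$$\|z\|_\psi=\inf\Big\{L>0:\frac1N\sum_ve^{z_v^2/L^2}\le2\Big\},$$
which satisfies $\|z\|^2\le N\|z\|_\psi^2$. For $\tau>0$ define
$$\Phi(z)=e^{-\|Bz\|^2/2\tau^2}\,\mathbf 1\{\|Bz\|\le3\tau\sqrt N\}.$$

**Lemma 1.** *Fix $L,\tau,s_0>0$. If $z\in\mathcal W$ is deterministic, $\|z\|_\psi\le L$ and $s=\|z\|^2/N\ge s_0$, then*
$$\frac1N\log\mathbb E\,\Phi(z)\le\log\frac{\tau}{\sqrt s}-\frac{E^2}4+\frac{2E_0\tau}{\sqrt s}+o(1).$$

*Proof. Discretization.* Round $z_v/\sqrt{t_v}$ toward zero to a multiple $y_v$ of $1/d$, and let $\tilde z_v=\sqrt{t_v}\,y_v$. The $y_v$ take $O(d\sqrt{\log N})=N^{o(1)}$ values. Since $\|\tilde z-z\|\le\sqrt N/d$, we have $\|B(\tilde z-z)\|=o(\sqrt N)$. Therefore
$$\Phi(z)\le e^{o(N)}e^{-\|B\tilde z\|^2/2\tau^2}\,\mathbf 1_{\mathcal E},\qquad \mathcal E=\{|\tilde z^T\hat A\tilde z-EsN|\le4\tau\sqrt s\,N\}. \tag{7}$$

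Choose a uniform stub of $V_a$ aimed at $V_b$. Let $\nu_{ab}$ be the law of the value of $y$ at its node. Let $\Gamma_{ab}$ be the joint law, in the realized graph, of the values at its near and far ends.

Put $s_a=\sum_{v\in V_a}z_v^2/(\alpha_aN)$, so that $\sum_a\alpha_as_a=s$. The laws $\nu_{ab}$ are uniformly sub-Gaussian. By Eq. (6), the Cauchy–Schwarz inequality and $z\in\mathcal W$, the law $\nu_{ab}$ has mean $O(d^{-1/2})$ and variance $s_a+o(1)$.

*The links.* List the links of each block in random order, with random orientations in diagonal blocks. By (A1), their pairs of values are independent samples from $\nu_{ab}\otimes\nu_{ba}$, conditioned on an event of probability $e^{-o(N)}$. Moreover,
$$\tilde z^T\hat A\tilde z=\frac2{\sqrt d}\sum_{\text{links }uv}y_uy_v.$$
For bounded $\lambda$, one independent sample has
$$\log\mathbb E\,e^{2\lambda YY'/\sqrt d}=\frac{2\lambda^2s_as_b+o(1)}d.$$
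Summing over the links gives $\mathbb E\,e^{\lambda\tilde z^T\hat A\tilde z}\le e^{(\lambda^2s^2+o(1))N}$. With $\lambda=E/2s$, Markov's inequality yields
$$\frac1N\log\mathbb P(\mathcal E)\le-\frac{E^2}4+\frac{2E_0\tau}{\sqrt s}+o(1). \tag{8}$$

Now apply Hoeffding's inequality to each of the $e^{o(N)}$ sets of pairs of values. It shows that every $\Gamma_{ab}$ is within total variation distance $d^{-1/4}$ of $\nu_{ab}\otimes\nu_{ba}$, except with probability $e^{-\Omega(\sqrt dN)}$. Since $\Phi\le1$, this exception is negligible.

*The nodes.* Condition on such a family $\Gamma$, which determines whether $\mathcal E$ holds. Permuting stubs with the same $a$, $b$ and near value preserves the conditional law. By (A1), at a cost $e^{o(N)}$, we may treat the far values of *all* stubs as independent. A stub of $v\in V_a$ aimed at $V_b$ then draws from $\Gamma_{ab}(\cdot\,|\,y_v)$. The quantity $(\hat A\tilde z)_v$ is $d_v^{-1/2}$ times the sum of the draws at $v$.

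By Markov's inequality, all but $o(N)$ nodes are balanced and have every $\Gamma_{ab}(\cdot\,|\,y_v)$ within distance $d^{-1/8}$ of $\nu_{ba}$. At such a node, condition on the positions and values of the draws whose modulus exceeds $d^{1/20}$. With probability $1-o(1)$ there are $o(d)$ of them. Each remaining draw aimed at $V_b$ has variance $s_b+o(1)$.

By the Berry–Esseen theorem, $(\hat A\tilde z)_v$ is then within Kolmogorov distance $o(1)$ of a Gaussian of variance $s$. Whatever its mean,
$$\mathbb E\,e^{-(B\tilde z)_v^2/2\tau^2}\le\tau/\sqrt s+o(1).$$
Each of the other nodes contributes a factor of at most 1. Hence
$$\mathbb E\big[e^{-\|B\tilde z\|^2/2\tau^2}\,\big|\,\Gamma\big]\le e^{o(N)}(\tau/\sqrt s)^N.$$
Combining this with Eqs. (7) and (8) proves the lemma. ∎

## VI. FLATNESS OF ALMOST EIGENVECTORS VIA A VOLUME COMPARISON

A single almost eigenvector is surrounded by a region of others, whose volume is set by a determinant. We first bound that determinant.

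**Lemma 2.** *Fix $\eta>0$. For small $\epsilon$, with probability at least $1-N^{-2/3}$,*
$$\frac1{2N}\log\det(B^2+\eta^2I)\le\frac{E^2}4-\frac12+2\eta.$$

*Proof.* Fix $j$. The entry $(\hat A^j)_{vv}$ has modulus at most $d^{j/2}=N^{o(1)}$, and it is determined by the $j$-neighborhood of $v$ with its degrees. Exploring the neighborhoods of two uniform nodes reveals $N^{o(1)}$ stubs. Except with probability $N^{-1+o(1)}$, they can be coupled with two independent trees in which partners are sampled with replacement. Hence $N^{-1}\operatorname{tr}\hat A^j$ has variance $N^{-1+o(1)}$, and its mean is within $o(1)$ of the mean on the tree.

On the tree, odd moments vanish. For $j=2i$, closed walks that use fewer than $i$ distinct links contribute $O(1/d)$. The others correspond to embedded plane trees with $i$ links, and a link $uu'$ carries weight $d/(d_ud_{u'})$.

By Eq. (6), a partner in $V_b$ has $\mathbb E[d/d_{u'}]=|V_b|/(\alpha_bN)+o(1)$. Summing the weight of a leaf over the stubs of its parent therefore gives $1+o(1)$ if the parent is balanced, and $O(1)$ otherwise. Each node is balanced with probability $1-o(1)$, given its ancestors. Removing leaves one at a time shows that each plane tree contributes $1+o(1)$.

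The moments thus approach those of the semicircle law on $[-2,2]$. By Chebyshev's inequality, any fixed number of them are within $o(1)$ of their limits with probability at least $1-N^{-2/3}$. Convergence of moments gives convergence of the integral of $\frac12\log((x-E)^2+\eta^2)$, uniformly in $|E|\le E_0$. Now apply (A3). ∎

**Lemma 3 (flatness).** *Fix $L,\zeta>0$. Let $F$ be a deterministic symmetric matrix with $\|F\|\le1$, and put $F_0=F-(\operatorname{tr}F/N)I$. For small $\epsilon$, with probability at least $1-2N^{-2/3}$, every $x\in\mathcal W$ with $\|x\|_\psi\le L$ and $\|Bx\|^2\le\epsilon N$ satisfies $|x^TF_0x|\le\zeta N$.*

*Proof.* Let $n=N-q=\dim\mathcal W$, and define
$$\mathcal S=\{z\in\mathcal W:\|z\|_\psi\le2L,\ |z^TF_0z|\ge\zeta N/2\},\qquad \mathcal Z=\int_{\mathcal S}\Phi(z)\,dz.$$

*Upper bound.* On $\mathcal S$ we have $\zeta/4\le s\le4L^2$, where $s=\|z\|^2/N$. The direction $u=z/\|z\|$ therefore satisfies $|u^TF_0u|\ge\zeta/8L^2$. On the unit sphere of $\mathcal W$, the function $u^TF_0u$ is 4-Lipschitz and has mean $O(1/N)$. By concentration on the sphere, these directions occupy a fraction at most $e^{-c_0N}$ of it, where $c_0=c_0(\zeta,L)>0$. Polar coordinates give
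$$\int_{\mathcal S}s^{-N/2}dz\le(2\pi e)^{N/2}e^{-c_0N+o(N)}.$$
By Lemma 1,
$$\frac1N\log\mathbb E\,\mathcal Z\le\log(\tau\sqrt{2\pi e})-\frac{E^2}4+\frac{4E_0\tau}{\sqrt\zeta}-c_0+o(1). \tag{9}$$
Choose $\delta=\min(L/4,\zeta/48L)$ and $\tau=\eta\delta$, with $\eta$ so small that $2\eta+4E_0\tau/\sqrt\zeta\le c_0/2$.

*Lower bound.* Suppose that the graph satisfies Lemma 2 and that some $x$ violates the conclusion. Let $g$ be the Gaussian vector in $\mathcal W$ with density
$$\mathcal N^{-1}\exp\big(-\|Bg\|^2/2\tau^2-\|g\|^2/2\delta^2\big).$$
Its coordinates have variance at most $\delta^2$, and $\mathbb E\|Bg\|^2\le\tau^2N$. By (A4) and Markov's inequality, with probability at least $1/2$ we have both $\|g\|_\psi\le4\delta$ and $\|Bg\|\le2\tau\sqrt N$.

Adding such a $g$ changes $x^TF_0x$ by at most $24\delta LN\le\zeta N/2$, so $x+g\in\mathcal S$. Since $\|Bx\|=o(\sqrt N)$, we also have $\Phi(x+g)\ge e^{-\|Bg\|^2/2\tau^2-o(N)}$. It follows that $\mathcal Z\ge e^{-o(N)}\mathcal N$.

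Compressing $I+B^2/\eta^2$ to $\mathcal W$ cannot increase its determinant, by eigenvalue interlacing. Thus
$$\mathcal N\ge(2\pi\delta^2)^{n/2}\det(I+B^2/\eta^2)^{-1/2},$$
and Lemma 2 gives
$$\frac1N\log\mathcal Z\ge\log(\tau\sqrt{2\pi e})-\frac{E^2}4-2\eta-o(1). \tag{10}$$

The leading terms of Eqs. (9) and (10) coincide. A violation therefore forces $\mathcal Z\ge e^{c_0N/3}\,\mathbb E\mathcal Z$, which has probability at most $e^{-c_0N/3}$. ∎

## VII. THE FRACTION OF CORRECTLY CLASSIFIED NODES

We now finish the proof of Theorem 1. This is the only step that uses (C2).

Let $f_v$ be $1/t_v$ minus its average over the community of $v$. Since $|1/t_u-1/t_v|\ge|t_u-t_v|/K^2$, condition (C2) gives
$$\sum_vf_v/t_v=\sum_vf_v^2\ge N/K^5. \tag{11}$$
Let $\mathbf f_a$ be the vector with entries $f_v/\sqrt{t_v}$ on $V_a$ and zero elsewhere. The matrices
$$F^{(1)}=\operatorname{diag}(f_v/t_v),\qquad F^{(2)}=\frac1N\sum_a\mathbf f_a\mathbf f_a^T$$
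have norm $O(1)$, and $\operatorname{tr}F^{(2)}=O(1)$. Apply Lemma 3 to both, after rescaling, with $\zeta$ and $L$ to be chosen. The total failure probability is at most $4N^{-2/3}\le N^{-1/2}$. Fix a graph for which both conclusions hold.

Let $W$ have unit rows and satisfy Eq. (4). Draw a centered Gaussian vector $y$ with covariance $X=WW^T$. Let $\xi_a$ be its degree-weighted mean on $V_a$, and put $x_v=\sqrt{t_v}\,(y_v-\xi_{a(v)})$. Then $x\in\mathcal W$, its coordinates have variance at most $4K$, and $\mathbb E\|x\|^2=N\operatorname{sp}(X)$. Also $\mathbb E\xi_a^2\le1$. By Eq. (2),
$$Bx=D^{-1/2}(My-R\xi),$$
so Eq. (4) and (C3) give $\mathbb E\|Bx\|^2=O(\epsilon^2N)$.

Take $L=L(K,\zeta)$ large and then $\epsilon$ small. By (A4) and Markov's inequality, $x$ meets the hypotheses of Lemma 3 except with probability $\zeta^2$. Since $\mathbb E\|x\|^4=O(N^2)$, the Cauchy–Schwarz inequality handles the exceptional event. We obtain
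$$\mathbb E\,x^TF^{(1)}x=\operatorname{sp}(X)\sum_vf_v^2+O(\zeta N),\qquad \sum_a\mathbb E\langle\mathbf f_a,x\rangle^2=O(\zeta N^2),$$
with constants that depend only on $K$.

Finally, $X_{vv}=1$ and $f$ sums to zero on each community. Therefore
$$0=\mathbb E\sum_vf_vy_v^2=2\sum_a\mathbb E\,\xi_a\langle\mathbf f_a,x\rangle+\mathbb E\,x^TF^{(1)}x=\operatorname{sp}(X)\sum_vf_v^2+O(\sqrt\zeta\,N).$$
By Eq. (11), $\operatorname{sp}(X)=O(\sqrt\zeta)$. This is at most $\kappa$ for small $\zeta$, which proves Theorem 1. ∎

## VIII. SHIFTING THE REMAINING NODES

In [1], a node is shifted to the community to which it is most strongly linked. At $\theta=0$ that rule has no signal. A wrong label does, however, spoil the proportions of every *neighbor* of the node. We therefore shift nodes so as to reduce the residual in Eq. (2).

For a labeling $\hat Z$, put $\Delta=\hat Z-Z$. Let $U$ be the set of wrongly labeled nodes, and let $m=|U|$. Set $\omega_v=d_v+\theta^2d_v^2$ and $\omega(U)=\sum_{v\in U}\omega_v$. Note that $\omega_v\ge2|\theta|d_v^{3/2}$.

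**Lemma 4.** *Assume (C1), (C4) and (C5). There are $\gamma_1,c>0$, depending only on $K$, such that for small $\epsilon$ the following hold with probability tending to one as $N\to\infty$.*

*(a) $\|Me_v\|^2\le1.1\,\omega_v$ for every $v$.*

*(b) $\langle M\Delta,M\hat Z\rangle\ge1.5\,\omega(U)$ for every labeling with $e^{-cd}N<m\le\gamma_1N$.*

*Proof.* Call a block *thin* if $\alpha_aP_{ab}<d^{-2/3}$, and *thick* otherwise. A node has $O(d^{1/3})$ stubs in thin blocks. In a thick block $k_{vb}=(1+o(1))P_{ab}d_v$, so any $m$ nodes own a fraction $O(m/N)$ of its stubs.

Reveal the partners of the thick stubs of $v$. The probability that three of them create loops or repeat a neighbor is $O(d^6/N^3)$. Hence, with probability tending to one, every $v$ has $\sum_uA_{uv}^2=d_v+O(d^{2/3})$ and $A_{vv}=O(d^{1/3})$. The last term of $M$ contributes a vector of norm $o(1)$ to $Me_v$. This gives (a).

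For (b), we choose a small $\delta$, then $\gamma_1$ and $c$, and finally $\epsilon$.

*Small sets.* We claim that for all $m\le\gamma_1N$ and all sets $U_1,U_2$ of at most $m$ nodes,
$$|\mathbf 1_{U_1}^T(A-\bar A)\mathbf 1_{U_2}|\le\delta\sqrt d\,m. \tag{12}$$
Thin blocks contribute $O(d^{1/3}m)$. By Eq. (5) and (C5), the contribution of the thick blocks has mean $O(m)$.

Reveal the partners of the thick stubs of $U_1$ one at a time. Each lies in $U_1\cup U_2$ with probability $O(m/N)$, and all other outcomes lead to the same conditional mean. The conditional variances in (A2) thus sum to $O(dm^2/N)$. The failure probability is at most
$$2\exp\Big[-\Omega(\delta\sqrt d\,m)\log\Big(1+\Omega\Big(\frac{\delta N}{\sqrt d\,m}\Big)\Big)\Big].$$
The function $x\log(1+y/x)$ increases with $x$. Taking $d$ and then $N/m$ large therefore makes this bound at most $(eN/m)^{-10m}$. A union bound proves the claim.

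*Rows in $U$.* For $u\in U$ we have $\|\Delta_u\|^2=2$ and
$$(M\Delta)_u=((A-\bar A)\Delta)_u-\theta d_u(\Delta_u+O(\gamma_1)).$$
By convexity, Eq. (12) extends to bounded vectors supported on $U$, at the cost of a constant factor. Expanding the square gives
$$\sum_{u\in U}\|(M\Delta)_u\|^2\ge2\theta^2\sum_{u\in U}d_u^2-O(\delta+\gamma_1)\,\omega(U). \tag{13}$$

*Rows outside $U$.* Fix $\hat Z$, and condition on the thin blocks and on the links inside $U$. By Eq. (12), we need only consider outcomes with $O((\delta+\gamma_1)dm)$ links inside $U$. Each outside stub receives the vector $\Delta_v$ of its partner $v$, which is zero unless $v\in U$. By (A1), at a cost $(dN+1)^{q^3}$, we may treat these vectors as independent.

The rows $J_u=(M\Delta)_u$, $u\notin U$, are then independent. Each is a constant plus a sum of independent bounded vectors. With $\lambda=dm/N$, their total variances satisfy
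$$\sigma_u^2=O(\lambda),\qquad \sum_{u\notin U}\sigma_u^2\ge1.95\sum_{v\in U}d_v.$$

Choose a constant $C$ with $16\sigma_u^2\le C(1+\lambda)$, and let $t$ be a small constant divided by $1+\lambda$. If $\|\mathbb EJ_u\|^2\le C(1+\lambda)$, then $\mathbb E\|J_u\|^4=O(1+\lambda)\,\mathbb E\|J_u\|^2$. Otherwise, Chebyshev's inequality gives $\|J_u\|^2\ge C(1+\lambda)/4$ with probability at least $3/4$. In both cases
$$\mathbb E\,e^{-t\|J_u\|^2}\le e^{-0.99\,t\sigma_u^2}.$$
Consequently, for some $c_1=c_1(K)>0$,
$$\sum_{u\notin U}\|(M\Delta)_u\|^2\ge1.9\sum_{v\in U}d_v, \tag{14}$$
except with probability $(dN+1)^{q^3}e^{-c_1\min(dm,N)}$.

*Rounding errors.* By (C5),
$$\langle M\Delta,R\rangle=\langle\Delta,AR\rangle+o(\omega(U)).$$
The row of $R$ at the partner of a thick stub has mean $O(\epsilon+d^{-1/3})$, again by (C5). Hence $\mathbb E\langle\Delta,AR\rangle=o(dm)$. Reveal the partners of the $O(dm)$ stubs of $U$ and apply (A2). This gives $|\langle M\Delta,R\rangle|\le0.3\,\omega(U)$, except with probability $2e^{-\Omega(dm)}$.

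*Union bound.* At most $(eqN/m)^m$ labelings have $m$ errors. In the stated range,
$$\min(dm,N)\ge\min\big(\sqrt N,(\log N)/2c\big).$$
For small $\gamma_1$ and $c$, both $m\log(eqN/m)$ and $\log N$ are therefore arbitrarily small multiples of $\min(dm,N)$. So the last two estimates hold for all such labelings at once.

Equations (13) and (14) give $\|M\Delta\|_F^2\ge1.8\,\omega(U)$. Since $M\hat Z=M\Delta+R$, part (b) follows. ∎

*Proof of Theorem 2.* Let $Z^0$ be the output of Theorem 1 with $\gamma=\gamma_1/3$. Name the planted communities so that $Z$ and $Z^0$ differ on at most $\gamma N$ nodes. Writing dist for the Hamming distance, define
$$\Psi(\hat Z)=\|M\hat Z\|_F^2+\big(\operatorname{dist}(\hat Z,Z^0)-\gamma N\big)_+^2.$$
Starting from $Z^0$, shift single nodes as long as some shift lowers $\Psi$ by at least 1. Since $\Psi(Z^0)=O(d^2N)$, the process stops in polynomial time. The penalty keeps $m\le2\gamma N+O(d\sqrt N)\le\gamma_1N$ throughout.

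Suppose that $m>e^{-cd}N$. Consider the $m$ shifts that each correct one node of $U$. By Lemma 4, the changes they make to the first term of $\Psi$ add up to
$$-2\langle M\Delta,M\hat Z\rangle+2\sum_{v\in U}\|Me_v\|^2\le-0.8\,\omega(U).$$
Their changes to the distance add up to $\operatorname{dist}(Z,Z^0)-\operatorname{dist}(\hat Z,Z^0)$, which is negative whenever the penalty has positive slope. The penalty has second derivative at most 2, so its changes add up to at most $m$.

Some shift therefore lowers $\Psi$ by at least $0.8\,d/K-1\ge1$, and the process has not stopped. ∎

## IX. AN EXPLICIT CRITERION AT SMALL DEGREE

The constants above are not explicit. Also, for $q\ge3$ the LFR rule fixes only the *total* external degree, which is weaker than (C3). We now show that the effect is visible under that rule and at practical degrees, at least for testing whether a partition is present. We use cycle counts, as in [4], weighted by the degrees along the cycle.

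Fix $0<\mu<1$ and a degree law $(p_k)$ with finite support in $\{2,3,\dots\}$. Assume that all degrees lie in this support, and that the empirical law of $(a(v),k_{v1},\dots,k_{vq})$ converges to the following law.

- The community is uniform, and the degree $k$ is drawn independently from $p$.
- The external degree has mean $\mu k$ and variance $k\mu(1-\mu)[1+(k-1)\beta_k]$, where $\beta_k\le0$.
- Each external stub is aimed at an independent, uniformly chosen other community.

Independent links correspond to $\beta_k=0$, and perfect rewiring to $\beta_k=-1/(k-1)$. Put $\chi_k=k(k-1)p_k/\sum_jjp_j$, and write $\langle f\rangle=\sum_k\chi_kf_k$.

**Theorem 3.** *Suppose that*
$$\langle1\rangle\langle\beta^2\rangle>(q-1)^2. \tag{15}$$
*For every $\gamma>0$, a polynomial-time test distinguishes this benchmark from a uniform matching of all its stubs, with both error probabilities below $\gamma$ for large $N$.*

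*Proof.* Consider rooted, oriented cycles of fixed length $\ell\ge3$ with successive degrees $\mathbf k=(k_1,\dots,k_\ell)$. Under the uniform matching, their expected number tends to $\chi_{\mathbf k}=\prod_i\chi_{k_i}$.

Let $Q_k$ be the $2\times2$ transition matrix from the status (internal or external) of one stub of a degree-$k$ node to that of another. These matrices share the stationary law $(1-\mu,\mu)$. They are therefore simultaneously diagonalizable, with eigenvalues 1 and $\beta_k$.

An internal link preserves the community. An external link applies a transition matrix with eigenvalue 1 once and eigenvalue $-1/(q-1)$ with multiplicity $q-1$. Put $J=\operatorname{diag}(1,-1/(q-1))$. Summing over communities and statuses shows that the expected count in the benchmark tends to $\chi_{\mathbf k}(1+\delta_{\mathbf k})$, where
$$\delta_{\mathbf k}=\prod_i\beta_{k_i}+(q-1)\operatorname{tr}\prod_i(Q_{k_i}J).$$
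Here $1+\delta_{\mathbf k}$ is the trace of a stochastic matrix on $q^2$ states, so it is at most $q^2$.

Let $Y$ be the sum of $\delta_{\mathbf k}$ over the $\ell$-cycles of the graph, and let $\Sigma_\ell=\sum_{\mathbf k}\chi_{\mathbf k}\delta_{\mathbf k}^2/2\ell$. Disjoint cycles are asymptotically uncorrelated, and the expected number of overlapping pairs of distinct cycles is $O(1/N)$. In the limit, the two means of $Y$ therefore differ by $\Sigma_\ell$, and both variances are at most $q^2\Sigma_\ell$. By Chebyshev's inequality, it suffices to show that $\Sigma_\ell$ is unbounded.

Work in the basis in which $Q_k=\operatorname{diag}(1,\beta_k)$, and define
$$\mathcal K(X)=\sum_k\chi_k(Q_kJ)X(Q_kJ)^T.$$
This map multiplies the diagonal entries of $JXJ^T$ by $\langle1\rangle$ and $\langle\beta^2\rangle$, and the off-diagonal entries by $\langle\beta\rangle$. Since $\langle\beta\rangle^2\le\langle1\rangle\langle\beta^2\rangle$, every $X\succeq0$ satisfies
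$$\det\mathcal K(X)\ge\frac{\langle1\rangle\langle\beta^2\rangle}{(q-1)^2}\det X.$$
By Eq. (15), $\mathcal K$ has spectral radius greater than 1. The trace of the operator $\mathcal K^\ell$ equals $\sum_{\mathbf k}\chi_{\mathbf k}(\operatorname{tr}\prod_iQ_{k_i}J)^2$, so this sum grows exponentially along a subsequence. On the other hand, $\sum_{\mathbf k}\chi_{\mathbf k}\prod_i\beta_{k_i}^2=\langle\beta^2\rangle^\ell\le1$. Hence $\Sigma_\ell$ is unbounded. ∎

As an example, take $q=2$ and $p_k\propto k^{-2}$ on $10\le k\le50$, with $\mu k$ rounded at random to a neighboring integer. For $1/4\le\mu\le3/4$ we have $(k-1)|\beta_k|\ge1-4/(3k)$. This gives $\langle1\rangle>23.5$ and $\langle\beta^2\rangle>0.0458$, whose product exceeds $1.07$. The test thus works throughout this range, including $\mu=1/2$.

When all degrees are large, Eq. (15) for this rounding approaches the condition $\mathbb Ek^2/(\mathbb Ek)^2>(q-1)^2$, which does not involve $\mu$.

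## X. CONCLUSIONS

• *No hard phase under (C1)–(C4).* Rewired benchmarks with large, unequal degrees can be solved almost perfectly in polynomial time at every contrast. With unbiased rounding the error fraction is exponentially small in the degree.

• *Both ingredients matter.* Without rewiring, two communities at small contrast cannot be recovered by any method [5]. With equal degrees, the noisy rewired problem is conjectured to be hard [9,10]. Theorem 1 shows that this conjecture does not extend to any fixed relative spread of degrees, once $d$ is large and the noise is small.

• *Relevance to benchmark graphs.* A step meant to make communities well defined stores the labels in the graph in a second way, unrelated to link density. An algorithm can succeed on such a benchmark when there are no dense groups to find.

• *Limits of the results.* The number of communities is bounded, whereas LFR graphs in common use have many. For $q\ge3$, Theorems 1 and 2 require the external links to be divided as in Eq. (1). Theorem 3 concerns testing only. We have worked with multigraphs. For bounded degrees and blocks of linear size, the graph is simple with probability bounded away from zero [14], so Theorems 1 and 2 also hold with high probability for simple graphs.

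It remains open whether Eq. (15) already permits efficient partial recovery, and how small the degrees in Theorem 1 can be.

## APPENDIX: STANDARD TOOLS

**(A1) Types.** Consider a uniformly random arrangement of $n$ given symbols from an alphabet of size $j$. It has the law of $n$ independent draws from their empirical distribution, conditioned on an event of probability at least $(n+1)^{-j}$.

**(A2) Matchings.** Suppose that a function of the matchings changes by $O(1)$ when two links of a block exchange partners. Revealing partners one stub at a time gives a martingale with increments $O(1)$ [14]. If $n$ steps determine the function, a deviation $u$ from its mean has probability at most $2e^{-\Omega(u^2/n)}$. If the conditional variances sum to at most $V$, the probability is at most $2e^{-\Omega(u\log(1+u/V))}$ [15].

**(A3) The semicircle law.** Its density $\varrho(x)=\sqrt{4-x^2}/2\pi$ satisfies $\int\log|x-E|\,\varrho\,dx\le E^2/4-1/2$ for all real $E$ [16]. Since $\varrho\le1/\pi$, differentiating in $\eta$ gives
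$$\tfrac12\int\log((x-E)^2+\eta^2)\,\varrho\,dx\le E^2/4-1/2+\eta.$$

**(A4) Gaussian vectors.** If $g$ is a centered Gaussian vector with coordinate variances at most 1, then $\mathbb E\,N^{-1}\sum_ve^{g_v^2/4}\le\sqrt2$. The inequalities of Markov and Jensen give $\mathbb P(\|g\|_\psi>L)\le\sqrt2\cdot2^{-L^2/4}$ for $L\ge2$.
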